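# Interventional SHAP Values for Oblique Trees and Shallow Networks under Smooth Background Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fast exact SHAP algorithms for piecewise linear models rely on splits that test one feature at a time. A single oblique split or a single neuron already makes the problem #P-hard. We show that this barrier disappears if the background distribution is smooth enough, and we determine how the cost depends on the smoothness. We consider ensembles of oblique piecewise linear regression trees of fixed depth with $n$ features and arbitrary weights, which include all ReLU networks with one hidden layer. For an empirical background, $p$ correct bits of a SHAP value take time exponential in $p$. If the data is smoothed by a spline kernel of order $s$, the time is $2^{\Theta(\sqrt{p\log n/s})}$ up to polynomial factors. With a Gaussian kernel, it is polynomial in $n$, $p$ and the inverse bandwidth. The algorithms are deterministic and also give interaction values, and the lower bounds assume the Exponential Time Hypothesis. For logistic regression and networks with one hidden layer, we compute all SHAP values under a Gaussian kernel in time nearly linear in the number of weights.

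## 1 Introduction

SHAP values (Lundberg and Lee 2017) explain a prediction by assigning a share of it to each feature. In *interventional SHAP*, the features outside a coalition are replaced by a draw from a background distribution. The definition sums over $2^n$ coalitions, and sampling quadruples its work for every further bit of accuracy. This is why model-specific algorithms such as TreeSHAP (Lundberg et al. 2020) matter.

Zern, Broelemann, and Kasneci (2023) gave such an algorithm for piecewise linear regression trees. They divide the coalitions into few set intervals on which the contribution function is linear. This requires axis-parallel splits, and so it does not reach the piecewise linear models with arbitrary boundaries, such as oblique trees and ReLU networks.

Known hardness results seem to rule out that step. One oblique split encodes a weighted voting game, whose Shapley values are #P-hard (Deng and Papadimitriou 1994). SHAP is also #P-hard for logistic regression, and hence for neural networks (Van den Broeck et al. 2021). These results concern discrete distributions. For real-valued features, however, the background data stands in for a distribution with a density, and a histogram, a kernel estimate or a Gaussian mixture may be used instead.

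It is not clear that this helps. Every coalition still fixes its features to single points, and the weights may differ by exponential factors. Moreover, even the volume of a cube cut by one hyperplane is #P-hard to compute (Dyer and Frieze 1988). In this work, we show that smoothness does help, and we determine by how much.

### 1.1 Contribution

The values in question are in general irrational, so we measure the time needed for $p$ correct bits. Our contributions are the following:

1. We construct an interval decomposition from the geometry of the weight vectors. On each interval, the contribution function is approximated by a polynomial.
2. For Gaussian-smoothed background data, this gives SHAP values and interaction values of oblique piecewise linear regression trees of fixed depth in time polynomial in $n$, $p$ and the inverse bandwidth. The weights enter only through their bit length. For a spline kernel of order $s$, the additional factor is $2^{O(\sqrt{p\log n/s})}$.
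3. For logistic regression and for networks with one hidden layer, we compute all SHAP values under a Gaussian kernel in time nearly linear in the size of the model.
4. Under the Exponential Time Hypothesis (ETH), the exponent $\sqrt{p\log n/s}$ is optimal up to an absolute constant for every $s$. For Gaussian kernels, a polynomial dependence on the inverse bandwidth is necessary, and its degree must grow linearly with the depth.

Section 2 fixes the setting, Section 3 develops the algorithms, and Section 4 states the lower bounds. We conclude in Section 5. The proofs are collected in the appendix.

### 1.2 Related Work

**Model-Specific SHAP** The algorithm of Zern, Broelemann, and Kasneci (2023) has since been accelerated for deep trees with axis-parallel splits (Wettenstein, Nadel, and Boker 2026). For networks, Ancona, Öztireli, and Gross (2019) give a polynomial-time approximation whose error cannot be prescribed. Marzouk, Bassan, and Katz (2025) prove tractability for binarized networks of bounded width. Boetius et al. (2026) compute certified bounds for general networks, without a polynomial time guarantee. For the models considered here, we know of no earlier algorithm that is polynomial both in the bit length of the weights and in the number of output bits.

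Section 3.3 uses the integral formula of Owen (1972). Mohammadi et al. (2026) apply quadrature to this formula for product games. Lyu and Peng (2026) reach a logarithmic dependence on the tolerance for data Shapley values of nearest neighbor regression.

**Halfspaces and Volumes** Distribution functions of independent sums and volumes of truncated cubes have deterministic approximation schemes (Li and Shi 2013; Gunluk 2026). These achieve relative error $\varepsilon$ in time polynomial in $1/\varepsilon$. Our error is additive, and our time is subpolynomial in $1/\varepsilon$.

Several of our tools are borrowed. Conditioning on the largest weights and treating the others by polynomial approximation is the idea behind critical-index arguments (Servedio 2007; Diakonikolas et al. 2010). Our selection rule is the column pivoting of Businger and Golub (1965). The lower bound uses the spline formula for volumes (Barrow and Smith 1979) and the grouping of variables by Pătraşcu and Williams (2010).

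## 2 Preliminaries

**Notation** The features are indexed by $N=\{1,\dots,n\}$ with $n\ge2$. We write $[A,B]=\{S: A\subseteq S\subseteq B\}$ for a set interval and $\mathbf 1_{[A,B]}$ for its indicator function. The features in $B\setminus A$ are called *free*. Logarithms have base 2, and $\mathrm i$ is the imaginary unit.

### 2.1 Shapley Values and Interaction Indices

Let $\omega_{a,a'}=\int_0^1t^a(1-t)^{a'}dt=\frac1{a+a'+1}\binom{a+a'}{a}^{-1}$. The Shapley interaction index (Grabisch 1997) of a nonempty set $U\subseteq N$ for a contribution function $v\colon2^N\to\mathbb R$ is

$$\phi_U(v)=\sum_{S\subseteq N}(-1)^{|U\setminus S|}\,\omega_{|S\setminus U|,\,|N\setminus(S\cup U)|}\;v(S).\tag{1}$$

The Shapley value $\phi_i$ is the case $U=\{i\}$. The absolute values of the coefficients in (1) sum to $2^{|U|}$, so

$$|\phi_U(v)-\phi_U(v')|\le2^{|U|}\max_S|v(S)-v'(S)|.\tag{2}$$

For a model $f$, an instance $x$ and a background distribution $\mathcal D$, interventional SHAP applies (1) to

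$$v(S)=\mathop{\mathbb E}_{X\sim\mathcal D}\big[f(x_S,X_{N\setminus S})\big].\tag{3}$$

### 2.2 Models and Background Distributions

A *piece of depth $d$* is an affine function multiplied by the indicator of an intersection of at most $d$ halfspaces, open or closed. Our models are sums of $l$ pieces. An ensemble of oblique trees of depth $d$ with linear leaf models has one piece per leaf. A ReLU network with one hidden layer has one piece of depth 1 per neuron.

Let $D\subset\mathbb R^n$ consist of $b$ background points. To draw $X\sim\mathcal D$, we choose $r\in D$ uniformly and set

$$X_j=r_j+h_j\xi_j,\qquad j\in N,\tag{4}$$

where the bandwidths $h_j>0$ may depend on $r$. The $\xi_j$ are independent and follow the *kernel of order $s$*. For finite $s$, this is the law of a sum of $s$ independent uniform variables on $[-1,1]$. For $s=\infty$, it is the standard normal law. Thus $s=0$ gives the empirical distribution, $s=1$ gives histograms, and $s=\infty$ gives Gaussian mixtures with diagonal covariances. The features may be strongly dependent through $r$.

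We measure the inverse bandwidth by the smallest integer $R\ge2$ with

$$|x_j-r_j|\le R\,h_j\quad\text{for all } r\in D,\ j\in N.\tag{5}$$

One parameter $p\ge\log(bln)$ describes the precision. All input numbers are multiples of $2^{-p}$ of absolute value at most $2^p$, and the output must have error at most $2^{-p}$. Time is counted in bit operations. We regard $d$ and $s$ as fixed and suppress leading factors that depend on them. All constants in exponents are absolute.

## 3 Framework

A feature outside the coalition adds noise to the input of the model, and this noise smooths the model at the scale of that feature's weight. We therefore branch on the features in order of importance until a few of them are known to be outside. Compared with the noise of these few, all free features are small, so that their effect is described by a polynomial.

### 3.1 Decomposing the Coalitions

By linearity, it suffices to treat one piece and one background point. Let $k=d+1$. The piece has the form $g(Wz+\beta)$ with $W\in\mathbb Q^{k\times n}$, where $g(y)$ equals $y_k$ if $y_1,\dots,y_d$ satisfy given sign conditions and vanishes otherwise. Let $w_j\in\mathbb Q^k$ be $h_j$ times the $j$-th column of $W$. With $\theta=Wx+\beta$ and $Z_j=(r_j-x_j)/h_j+\xi_j$, we have

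$$v(S)=\mathbb E\,g\Big(\theta+\sum_{j\notin S}Z_jw_j\Big).\tag{6}$$

Algorithm 1 splits $[A,B]$ into $[A\cup\{j\},B]$ and $[A,B\setminus\{j\}]$, as Zern, Broelemann, and Kasneci (2023) do. Here the splitting feature is chosen by the vectors $w_j$. In each of $q$ rounds, the algorithm collects absent features until their vectors span those of all free features.

Algorithm 1: Interval Decomposition

```
Input: vectors w_1, ..., w_n, number of rounds q
Output: intervals [A,B], each with sets J = (J_1, ..., J_q)
put ([∅,N], 1, (∅,...,∅)) on stack
while stack is not empty do
    remove ([A,B], t, J) from stack
    if t > q then
        output [A,B] and J
    else if w_j ∈ span{w_i : i ∈ J_t} for all j ∈ B\A then
        put ([A,B], t+1, J) on stack
    else
        j ← element of B\A with w_j farthest from this span
        put ([A∪{j}, B], t, J) on stack
        put ([A, B\{j}], t, J with j added to J_t) on stack
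    end if
end while
```

**Proposition 1.** *Algorithm 1 partitions $2^N$ into at most $(n+1)^{kq}$ intervals. For each of them, $N\setminus B$ is the disjoint union of $J_1,\dots,J_q$, and $|J_t|\le k$. For every $t$ and every $j\in(B\setminus A)\cup J_q$, there is a vector $c$ with*

$$w_j=\sum_{i\in J_t}c_iw_i,\qquad\|c\|_1\le2^k.\tag{7}$$

Neither the number of intervals nor the bound in (7) depends on the sizes of the weights or on the angles between the splits.

### 3.2 Interventional SHAP

We first make the function $g$ and the noise bounded. Let $\delta=2^{-3p-5}$. The last coordinate of the argument in (6) has second moment at most $2^{O(p)}$. Since $\mathbb E[|Y|\mathbf 1_{|Y|>G}]\le\mathbb E[Y^2]/G$, there is a $G=2^{O(p)}$ such that setting $g(y)=0$ for $|y_k|>G$ changes each $v(S)$ by at most $\delta$.

For finite $s$, the kernel is supported on $[-L,L]$ with $L=s$. For $s=\infty$, we replace it by a polynomial density on $[-L,L]$, with $L=O(p)$, at $L^1$ distance at most $\delta/(nG)$. Such a density is obtained by normalizing a Taylor polynomial of $e^{-t}$ of even degree $O(p^2)$ at $t=\xi^2/2$. This changes every expectation of $g$ by at most $\delta$. For the rest of this subsection, $v$ denotes the modified game, in which $|g|\le G$ and $|Z_j|\le R+L$.

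Fix an interval from Proposition 1 and define

$$\psi(y)=\mathbb E\,g\Big(\theta+\sum_{j\notin B}Z_jw_j+\sum_{i\in J_q}y_iw_i\Big),\qquad y\in\mathbb R^{J_q}.\tag{8}$$

For a free feature $j$, let $c_j\in\mathbb Q^{J_q}$ be its coefficient vector in (7) with $t=q$. By independence,

$$v(S)=\mathbb E\,\psi(Y_S),\qquad Y_S=\sum_{j\in B\setminus S}Z_jc_j,\qquad S\in[A,B].\tag{9}$$

The vector $Y_S$ always lies in the cube $Q=[-\Lambda,\Lambda]^{J_q}$ with $\Lambda=2^kn(R+L)$. Although $g$ is discontinuous, $\psi$ is close to a polynomial on this cube.

**Proposition 2.** *Let $s\ge1$ and $1\le q\le p$, with $q=1$ if $s=\infty$. There is a bound*

$$K=(npR)^{O(1)}\,2^{O(p/(sq))}$$

*such that a rational polynomial $P$ of degree at most $K$ with $|\psi-P|\le10\delta$ on $Q$ can be computed in time $(n^qpK)^{O(k)}$.*

Write $P(y)=\sum_\alpha P_\alpha y^\alpha$ and $v_{[A,B]}(S)=\mathbb E\,P(Y_S)$. Let $(\pi_j^+,\pi_j^-)$ be $(1,-1)$ for $j\in U$ and $(t,1-t)$ otherwise. The coefficient of $v(S)$ in (1) equals $\int_0^1\prod_{j\in S}\pi_j^+\prod_{j\notin S}\pi_j^-\,dt$. Summing the moment generating functions of the $Y_S$ with these coefficients gives

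$$\phi_U(v_{[A,B]}\mathbf 1_{[A,B]})=\sum_\alpha P_\alpha\,\alpha!\,[\zeta^\alpha]\int_0^1\prod_{j\in A}\pi_j^+\prod_{j\notin B}\pi_j^-\prod_{j\in B\setminus A}\Big(\pi_j^++\pi_j^-\,\mathbb E\,e^{Z_j\langle c_j,\zeta\rangle}\Big)dt,\tag{10}$$

where $[\zeta^\alpha]$ extracts a coefficient of the power series in $\zeta$. Our algorithm adds up (10) over all intervals. More rounds produce more intervals but lower the degree, and balancing the two effects gives our main result.

**Theorem 1.** *Let $f$ be a sum of $l$ pieces of depth $d\ge1$, let the kernel have order $s\in\{1,2,\dots,\infty\}$, and let $1\le|U|\le p$. Then the interventional SHAP (interaction) value $\phi_U$ can be computed deterministically with error at most $2^{-p}$ in time*

$$b\,l\,(npR)^{O(d)}\cdot2^{O\left(d\sqrt{p\log n/s}\right)}.\tag{11}$$

*For the Gaussian kernel, the last factor is 1.*

### 3.3 Shallow Networks in Nearly Linear Time

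For a single neuron and a Gaussian kernel, the dependence on $n$ can be made almost optimal. Here $k=1$ suffices in (6), with $g$ the activation function. The variable $Z_jw_j$ is normal with mean $\mu_j$ and standard deviation $\sigma_j$, where $|\mu_j|\le R\sigma_j$. We use the classical representations

$$g(y)=g_0(y)+\int_0^\infty\operatorname{Re}\big[(e^{\mathrm i\lambda y}-1)\kappa(\lambda)\big]\,d\lambda.\tag{12}$$

For the ReLU, $g_0(y)=y/2$ and $\kappa(\lambda)=-1/(\pi\lambda^2)$. For the logistic function, $g_0=1/2$ and $\kappa(\lambda)=-\mathrm i/\sinh(\pi\lambda)$.

Put $z_j(\lambda)=e^{\mathrm i\lambda\mu_j-\lambda^2\sigma_j^2/2}-1$. The frequency $\lambda$ contributes the product game $S\mapsto e^{\mathrm i\lambda\theta}\prod_{j\notin S}(1+z_j)$. By (1), its $i$-th Shapley value is

$$-e^{\mathrm i\lambda\theta}z_i\int_0^1\prod_{j\ne i}(1+uz_j)\,du.\tag{13}$$

The resulting double integral oscillates and extends over exponentially large frequencies. However, wherever the product in (13) is not negligible, it is an explicit phase times a function that is close to a polynomial of low degree. This gives a quadrature rule whose size depends only on $p$ and $R$.

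**Theorem 2.** *Let $f$ be a linear combination of $l$ ReLU or logistic units, and let the kernel be Gaussian. Then all $n$ interventional SHAP values can be computed deterministically with error at most $2^{-p}$ in total time $b\,l\,n\,(pR)^{O(1)}$.*

The case $l=1$ is logistic regression, explained on the probability scale.

### 3.4 Discussion

**Computational Complexity** Table 1 lists the bounds together with those of Section 4. The factor $bln$ in Theorem 2 is the cost per instance of Algorithm 1 of Zern, Broelemann, and Kasneci (2023) for axis-parallel piecewise linear trees. In terms of the error $\varepsilon=2^{-p}$, the last factor of (11) is at most $n^{O(d^2/\eta)}\varepsilon^{-\eta}$ for every $\eta>0$. Hence a histogram background already allows an arbitrarily small exponent of $1/\varepsilon$.

| Background | Time per piece and background point | Impossible under ETH |
|---|---|---|
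| empirical | $2^{O(p)}$ (sampling) | $\mathrm{poly}(n,p)\,2^{cp}$ |
| spline kernel of order $s$ | $(npR)^{O(d)}\,2^{O(d\sqrt{p\log n/s})}$ | $\mathrm{poly}(n,p,R)\,2^{c\sqrt{p\log n/s}}$ |
| Gaussian kernel | $(npR)^{O(d)}$ | $\mathrm{poly}(n,p)\,R^{cd}$ |

Table 1: Time for $p$ bits of a SHAP value. The constant $c>0$ is absolute.

**Effect of Smoothing** The theorems compute the SHAP values of the smoothed distribution. Suppose that $f$ is 1-Lipschitz in the $\ell_1$ norm and that all Gaussian bandwidths are at most $h$. By (2), these values then differ from the empirical ones by at most $2nh$. Recovering the empirical values to $p$ bits in this way needs an exponentially large $R$, in agreement with the known hardness results. For $b=1$, the features are independent, so the theorems also cover observational SHAP.

**Limitations** All features must be smoothed, and the noise must be independent given $r$. The background data is not aggregated, so the time is linear in $b$. The results are theoretical: we have not optimized the polynomials in $p$ and $R$, and we report no experiments.

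## 4 Lower Bounds

ETH states that 3-SAT has no algorithm that is subexponential in the number of variables. Under this hypothesis, the three regimes in Table 1 are distinct.

**Theorem 3.** *Assume ETH. There is an absolute constant $c>0$ such that, for every constant $C$, no deterministic algorithm computes a given SHAP value with error at most $2^{-p}$ within any of the following time bounds, even for $b=l=1$:*

*(a) $(np)^C\,2^{cp}$, for $s=0$ and $d=1$;*

*(b) $(npR)^C\,2^{c\sqrt{p\log n/s}}$, for any fixed finite $s\ge1$ and $d=1$;*

*(c) $(np)^C\,R^{cd}$, for $s=\infty$ and any fixed $d\ge1$.*

*Parts (a) and (b) also hold for a single ReLU unit and for logistic regression.*

Part (a) is a quantitative form of the known hardness of weighted voting. Part (b) is the main statement, and it mirrors the algorithm. As a function of the split threshold, a SHAP value is a spline. A finite difference of order $sq+1$ nearly cancels all coalitions with more than $q$ absent features, while it detects a solution to a subset sum problem among those with exactly $q$. Thus $O(sq^2\log n)$ bits reveal the outcome of a search through $n^{\Theta(q)}$ coalitions.

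## 5 Conclusion

We have extended interval decompositions from axis-parallel to oblique piecewise linear models. For these models, the complexity of interventional SHAP is governed by the smoothness of the background distribution. At fixed depth, we determined it for every kernel order, up to a constant in the exponent and assuming ETH. In particular, logistic regression and networks with one hidden layer, which are standard examples of the intractability of SHAP, can be explained to any precision in polynomial time under Gaussian mixtures with diagonal covariances and inverse-polynomial bandwidth.

## A Proofs

We prove the statements in the order in which they appear. Proposition 2 and Theorem 2 each need one lemma.

*Proof of Proposition 1.* Every split replaces an interval by two disjoint intervals with the same union, so the output is a partition. The vectors indexed by $J_t$ are linearly independent. Hence $|J_t|\le k$ and $|N\setminus B|\le kq$. Different intervals of a partition have different upper ends $B$, which gives the count.

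Let $J_t=\{i_1,\dots,i_{k'}\}$ in the order of insertion, and let $u_1,\dots,u_{k'}$ be the unnormalized Gram–Schmidt vectors of $w_{i_1},\dots,w_{i_{k'}}$. If $j$ is free when $i_a$ is selected, then $w_j$ has distance at most $\|u_a\|$ from the span of $u_1,\dots,u_{a-1}$. Therefore
$$\gamma_a(j):=\langle w_j,u_a\rangle/\|u_a\|^2\in[-1,1].$$

For $j\in J_t$, (7) is trivial. Every other $j$ in question is still free at the end of round $t$, so $w_j=\sum_ac_aw_{i_a}$ for some $c$. The inner product with $u_a$ gives
$$\gamma_a(j)=c_a+\sum_{a'>a}c_{a'}\gamma_a(i_{a'}).$$
Thus $|c_a|\le1+\sum_{a'>a}|c_{a'}|$, and downward induction yields $\|c\|_1\le2^{k'}-1$. □

Let $\mathcal G_\tau$ denote convolution with the normal law $\mathcal N(0,\tau^2I)$.

**Lemma 1.** *Let $\varphi\colon\mathbb R^{k'}\to[-G,G]$ be measurable with $k'\le k$, and let $K\ge11k\Lambda^2/\tau^2$ be an integer. On $[-\Lambda,\Lambda]^{k'}$, the function $\mathcal G_\tau\varphi$ is within $G2^{-K}$ of its Taylor polynomial of degree $K-1$ at the origin.*

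*Proof.* The $K$-th derivative of $\mathcal G_\tau\varphi$ at $y$ along a unit vector $u$ is $\tau^{-K}\mathbb E[\varphi(y+\tau\zeta)\,\mathrm{He}_K(\langle\zeta,u\rangle)]$. Here $\zeta$ is standard normal, and the Hermite polynomial $\mathrm{He}_K$ has second moment $K!$. So the derivative is bounded by $G\sqrt{K!}\,\tau^{-K}$. Using $K!\ge(K/e)^K$, the Taylor remainder is at most
$$\frac{G(\sqrt k\Lambda/\tau)^K}{\sqrt{K!}}\le G\Big(\frac{ek\Lambda^2}{\tau^2K}\Big)^{K/2}\le G2^{-K}.\qquad\square$$

*Proof of Proposition 2.* We first show that a polynomial $P^*$ with $|\psi-P^*|\le2\delta$ on $Q$ exists. If $J_q=\emptyset$, then $\psi$ is a constant. For $s=\infty$, restoring the true Gaussian noise on $J_1$ changes $\psi$ by at most $\delta$ and gives it the form $\mathcal G_1\varphi$ with $|\varphi|\le G$. Lemma 1 applies with $K=\lceil11k\Lambda^2+\log(G/\delta)\rceil$.

Now let $s$ be finite and $a=sq$. The noise $\sum_{j\notin B}\xi_jw_j$ is a sum of $a$ independent vectors. For each round $t$, there are $s$ of them of the form $\sum_{i\in J_t}u_iw_i$ with $u$ uniform on $[-1,1]^{J_t}$. Call their laws $\nu_1,\dots,\nu_a$.

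Let $y\in\mathbb R^{J_q}$. By (7), for each $t$ we can write $\sum_{i\in J_q}y_iw_i=\sum_{i\in J_t}c_iw_i$ with $\|c\|_1\le2^k\|y\|_1$. Shifting the uniform law on the cube by $c$ changes it by at most $\|c\|_1$ in total variation norm. Hence shifting any one of the $a$ laws by $\sum_iy_iw_i$ changes it by at most $2^k\|y\|_1$.

Write $\nabla_y\psi=\psi-\psi(\cdot+y)$. Then $\nabla_{y^1}\cdots\nabla_{y^a}\psi$ is the integral of a translate of $g$ against a convolution of $a$ signed measures. The $i$-th of these is $\nu_i$ minus its shift corresponding to $y^i$. The total variation norm is submultiplicative under convolution, so
$$|\nabla_{y^1}\cdots\nabla_{y^a}\psi|\le G\prod_{i=1}^a2^k\|y^i\|_1.$$
Averaging over independent $y^i\sim\mathcal N(0,\tau^2I)$ gives
$$|(I-\mathcal G_\tau)^a\psi|\le G(2^kk\tau)^a=\delta\qquad\text{for}\quad\tau=\frac{(\delta/G)^{1/a}}{2^kk}.$$
On the other hand, $\psi-(I-\mathcal G_\tau)^a\psi=\mathcal G_\tau\varphi$, where $\varphi=\sum_{i=0}^{a-1}(I-\mathcal G_\tau)^i\psi$ is bounded by $2^aG$. Lemma 1 provides $P^*$ with
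$$K=\big\lceil11k\Lambda^2/\tau^2+a+\log(G/\delta)\big\rceil=(npR)^{O(1)}2^{O(p/(sq))}.$$

Next, we evaluate $\psi$ exactly at a rational point. It is an integral over $n'=|N\setminus B|\le\min(n,kq)$ noise variables. For finite $s$, their support consists of $s^{n'}$ boxes on which the density is polynomial. Within a box, the integrand is a polynomial of degree at most $sn'$ on a polytope with at most $2n'+k+1$ facets, and zero elsewhere. Conditions that do not involve the noise are checked directly, and all other boundaries have measure zero.

The barycentric subdivision of the polytope has at most $(2n'+k+1)^{n'}$ simplices. We map each to the standard simplex and integrate the at most $(3s+3)^{n'}$ monomials by $\int y^\alpha dy=\alpha!/(|\alpha|+n')!$. This takes $n^{O(kq)}$ operations on rationals. For $s=\infty$, there is one box, $n'\le k$, and the degree is $O(kp^2)$, so $p^{O(k)}$ operations suffice.

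Finally, we evaluate $\psi$ on the grid in $Q$ with spacing $\Lambda/(kK^2)$. By linear programming, we find $P$ of degree at most $K$ with $|P-\psi|\le2\delta$ on the grid. The program has $K^{O(k)}$ variables and constraints, and $P^*$ shows that it is feasible. Let $M=\max_Q|P-P^*|$. By Markov's inequality for polynomials, each partial derivative of $P-P^*$ is bounded by $K^2M/\Lambda$ on $Q$. Moving to the nearest grid point gives $M\le4\delta+M/2$. Hence $|P-\psi|\le10\delta$ on $Q$. □

*Proof of Theorem 1.* Consider one piece and one background point. By (9) and Proposition 2, the game $\sum_{[A,B]}v_{[A,B]}\mathbf 1_{[A,B]}$ is within $10\delta$ of the modified game at every coalition, and within $12\delta$ of the original one. By (2), the sum of (10) over the intervals has error at most $12\delta\,2^p<2^{-2p-1}$. We round it with error at most $2^{-2p-1}$, add over the $l\le2^p$ pieces and average over $D$. The total error is at most $2^{-p}$.

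To evaluate (10), we truncate all series at degree $K$ in $\zeta$. The moments of $Z_j$ are integrals of rational piecewise polynomials. So we multiply $n$ rational polynomials, and every intermediate result has at most $(n+1)(K+1)^k$ terms. This takes time $(npK)^{O(k)}$. Algorithm 1 needs polynomial time per interval. With Propositions 1 and 2, the time per piece and background point is
$$(npR)^{O(k)}\,2^{O(k(q\log n+p/(sq)))}.$$
We take $q=1$ for $s=\infty$ and $q=\lceil\sqrt{p/(s\log n)}\rceil$ otherwise. □

For Theorem 2, let $p'$ be a sufficiently large constant multiple of $p$. A *panel* is a frequency range $[\Omega-\Delta,\Omega+\Delta]$ with $\Delta=\Omega/(16R)$. For a given panel, put
$$V=\sum_j\min(1,\Omega^2\sigma_j^2),\qquad u_0=\frac{9p'}{\max(V,9p')}.$$
Let $m_j=\mu_j$ if $R\Omega\sigma_j\le1$, and $m_j=0$ otherwise. We remove a phase from each factor of (13) by setting $a_j=(1+uz_j)e^{-\mathrm iu\lambda m_j}$.

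**Lemma 2.** *(i) For real $\lambda$ in the panel and $u_0<u\le1$, we have $\big|\prod_{j\ne i}(1+uz_j)\big|\le2e^{-3p'}$.*

*(ii) For complex $u,\lambda$ with $|u|\le4u_0$ and $|\lambda-\Omega|\le4\Delta$, we have $|z_j|\le3$ and $|u\lambda m_j|\le5$. Moreover, $\big|\prod_{j\in T}a_j\big|\le2^{O(R^2p')}$ for every $T\subseteq N$.*

*Proof.* (i) Since $\lambda\ge15\Omega/16$, we have $1-e^{-\lambda^2\sigma_j^2/2}\ge\frac13\min(1,\Omega^2\sigma_j^2)$. Therefore
$$|1+uz_j|\le1-u+ue^{-\lambda^2\sigma_j^2/2}\le\exp\big(-\tfrac u3\min(1,\Omega^2\sigma_j^2)\big).$$
The product is at most $e^{1/3}e^{-uV/3}$, and $u_0<1$ implies $u_0V=9p'$.

(ii) On the disc, $|\lambda|\le5\Omega/4$, $|\operatorname{Im}\lambda|\le\Omega/(4R)$ and $\operatorname{Re}(\lambda^2)\ge\Omega^2/2$. This gives $|u\lambda m_j|\le5$ and
$$|1+z_j|\le\exp\big(\Omega\sigma_j/4-\Omega^2\sigma_j^2/4\big)\le e^{1/16},$$
so $|z_j|\le3$.

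Let $\rho_j=R\Omega\sigma_j$. If $\rho_j>1$, then $|a_j|\le e^{3|u|}$. If $\rho_j\le1$, Taylor expansion gives $z_j=O(\rho_j)$ and $z_j-\mathrm i\lambda\mu_j=O(\rho_j^2)$. From $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$ and $|u|\le4$, we get
$$|a_j|\le\exp\big(|u|\,|z_j-\mathrm i\lambda\mu_j|+|uz_j|^2/2\big)\le\exp\big(O(|u|\rho_j^2)\big).$$
In both cases, $|a_j|\le\exp\big(O(|u|R^2\min(1,\Omega^2\sigma_j^2))\big)$. The claim follows from $u_0V\le9p'$. □

*Proof of Theorem 2.* It suffices to treat one unit and one background point with error $2^{-3p-1}$. The term $g_0$ in (12) contributes $-\mu_i/2$ for the ReLU and nothing for the logistic function. The constant $-1$ contributes nothing.

For real $\lambda>0$ we have $|\kappa(\lambda)|\le\lambda^{-2}$, and the integrand of (12) is bounded by $\min(1+y^2,2\lambda^{-2})$. We cover $[2^{-p'},2^{p'}]$ by $O(Rp')$ adjacent panels, starting at $2^{-p'}$, and drop all other frequencies. This changes each $v(S)$ by at most $2^{-p'+O(p)}$. By Lemma 2(i), restricting (13) to $u\le u_0$ on each panel adds a total error of at most $2^{-p'}$.

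With $M=\sum_jm_j$, a panel now contributes the real part of
$$-\int_{\Omega-\Delta}^{\Omega+\Delta}\int_0^{u_0}e^{\mathrm i\lambda(\theta+uM)}F_i\,du\,d\lambda,\qquad F_i=\kappa\,z_i\,e^{-\mathrm iu\lambda m_i}\prod_{j\ne i}a_j.\tag{14}$$
Substitute $u=u_0\alpha$ and $\lambda=\Omega+\Delta\beta$. The function $F_i$ is holomorphic for $|\alpha|,|\beta|\le4$. There $|\kappa|\le2^{O(p')}$, where we use $|\sinh z|\ge\operatorname{Re}z$ in the logistic case. By Lemma 2(ii), $|F_i|\le\Gamma=2^{O(R^2p')}$. Cauchy's estimate bounds the Taylor coefficient of $\alpha^a\beta^{a'}$ by $\Gamma4^{-a-a'}$.

We interpolate $F_i$ at all pairs of $K$-th roots of unity, with degree below $K$ in each variable. This reduces the exponents of the Taylor series modulo $K$, so the error for $|\alpha|,|\beta|\le1$ is $O(\Gamma4^{-K})$. The phase in (14) has modulus 1. Hence some $K=O(R^2p')$ makes the total error over all panels at most $2^{-p'}$. The integral (14) becomes a weighted sum of $K^2$ values of $F_i$, with nodes and weights that do not depend on $i$.

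At one node, prefix and suffix products of the $a_j$ give $F_1,\dots,F_n$ with $O(n)$ arithmetic operations and exponentials. Every partial product is bounded by Lemma 2(ii). A rounding error therefore grows by a factor of at most $2^{O(R^2p')}$, and numbers with $O(R^2p')$ bits suffice.

It remains to compute the weights to $O(K)$ bits in time $K^{O(1)}$. Up to the factor $u_0\Delta$, they are discrete Fourier transforms of the integrals
$$\int_{-1}^1\beta^{a'}e^{\mathrm i\lambda\theta}\int_0^1\alpha^ae^{\mathrm i\gamma\alpha}\,d\alpha\,d\beta,\qquad\gamma=\lambda u_0M,\quad a,a'<K.$$
If $|\Omega u_0M|\le1$, we replace $e^{\mathrm i\gamma\alpha}$ by $O(K)$ terms of its power series. Otherwise, integration by parts turns the inner integral into $e^{\mathrm i\gamma}P_1(1/\gamma)+P_2(1/\gamma)$. These polynomials have degree at most $K$ and coefficients bounded by $K!$. Since $|1/\gamma|\le4/3$ for complex $|\beta|\le4$, we may replace $P_1(1/\gamma)$ and $P_2(1/\gamma)$ by $O(K\log K)$ terms of their power series in $\beta$. In both cases, only integrals $\int_{-1}^1\beta^je^{\mathrm ic\beta}d\beta$ with real $c$ remain. They are evaluated by the power series if $|c|\le1$, and by parts otherwise. □

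*Proof of Theorem 3.* An instance of positive 1-in-3-SAT has $m$ variables and at most $m$ clauses of three variables each. A *solution* is a set of variables that meets every clause exactly once. By the sparsification lemma (Impagliazzo, Paturi, and Zane 2001) and the linear-size reduction from 3-SAT (Schaefer 1978), ETH gives a $\gamma>0$ such that the existence of a solution cannot be decided in time $O(2^{\gamma m})$. Let $c=\gamma/11$ and $C\ge1$, and let $m$ be large. In all reductions, $x=0$ and there is an additional feature with index 0.

*Parts (a) and (c).* Divide the clauses into $d$ blocks of size at most $\lceil m/d\rceil$, and number them $0,1,\dots$ within each block. Let $\theta_t$ be the sum of $4^i$ over all clauses $i$ of block $t$. Let $a_{t,j}$ be the same sum over the clauses that contain variable $j$. No carries occur in base 4, so $T$ is a solution if and only if $\sum_{j\in T}a_{t,j}=\theta_t$ for all $t$.

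Set $a_{t,0}=\theta_t+1$ and $r=(1,\dots,1)$. Let $f(z)=1$ if $|\langle a_t,z\rangle-\theta_t|<1/2$ for all $t$, and $f(z)=0$ otherwise. This is a signed sum of $2^d$ pieces of depth $d$, which we explain one at a time with $p=3m$.

For $s=0$, we have $v(S)=1$ exactly if $0\in S$ and the absent features form a solution. Hence $\phi_0$ is the sum of $\omega_{m-|T|,|T|}$ over all solutions $T$, which is either 0 or at least $4^{-m}$. An algorithm as in (a) would decide the instance in time $2^{3cm}m^{O(1)}$.

For $s=\infty$, let every bandwidth be the largest power of two that is at most $m^{-2}4^{-\lceil m/d\rceil}$. The noise in each form $\langle a_t,z\rangle$ has variance at most $m^{-2}$. So each $v(S)$ changes by at most $2de^{-m^2/8}$, and the gap remains. Since $R^{cd}=2^{2cm}m^{O(d)}$, part (c) follows.

*Part (b).* Use one block, and write $a(I)=\sum_{j\in I}a_{1,j}<4^m$ for a set $I$ of variables. Fix an integer $q\ge\max(2,4C/\gamma)$. Divide the variables into groups $t=0,\dots,q-1$ of size at most $\lceil m/q\rceil$. Create one feature $j$ for every group $t$ and every subset $I$ of this group. With $H=2^{5m}$, define
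$$w_j=H+q4^m(q+1)^t+a(I),\qquad\theta=qH+q4^m\sum_{t=0}^{q-1}(q+1)^t+\theta_1.$$
Counting feature 0, we have $\log n\le2m/q$ and $n^{q+1}\le4^m$.

Call a set of features *good* if it has one feature from each group and the union of their subsets is a solution. We claim that a multiset of features has weight $\theta$ if and only if it is a good set. Indeed, $qH\le\theta<(q+1)H$, and any $q$ of the numbers $w_j-H$ sum to less than $H$. So a multiset of weight $\theta$ has exactly $q$ members. Their terms $a(I)$ sum to less than $q4^m$, and must therefore sum to $\theta_1$. The digits in base $q+1$ then show that each group occurs once. The converse is immediate.

Let all bandwidths be $1/2$ and let $r_j=s/2$, so that $X_j$ is a sum of $s$ uniform variables on $[0,1]$. For feature 0, take $r_0=s/2+1$ and $w_0=\theta+1$. Then $R\le s+2$. For $|y-\theta|<1$, consider the model $\mathbf 1[\langle w,z\rangle\le y]$. It vanishes whenever feature 0 is absent, so the SHAP value of this feature is
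$$\Phi(y)=\sum_{T\not\ni0}\omega_{n-1-|T|,|T|}\,F_T(y),\qquad F_T(y)=\Pr\Big[\sum_{j\in T}w_jX_j\le y\Big].$$
The coefficients are positive and sum to 1. We have $F_\emptyset=1$. For $T\ne\emptyset$, integrating out the uniform variables one by one gives
$$F_T(y)=\frac1{(s|T|)!\prod_{j\in T}w_j^s}\sum_{\alpha\in\{0,\dots,s\}^T}\Big(\prod_{j\in T}(-1)^{\alpha_j}\binom s{\alpha_j}\Big)\Big(y-\sum_{j\in T}\alpha_jw_j\Big)_+^{s|T|}.\tag{15}$$

Let $K=sq$, fix a power of two $\eta\le1/(K+1)$, and define
$$\nabla F=\sum_{i=0}^{K+1}(-1)^i\binom{K+1}iF(\theta+\eta-i\eta).$$
All nodes lie in $(\theta-1,\theta+1)$, and $\nabla$ annihilates polynomials of degree at most $K$. There are two cases.

- Let $|T|\le q$. The knots in (15) are integers, so every term with a knot other than $\theta$ is annihilated. By the claim, the knot $\theta$ occurs exactly if $T$ is good and $\alpha=(1,\dots,1)$. In that case $\nabla F_T=(-s)^q\eta^K/(K!\prod_{j\in T}w_j^s)$. Otherwise $\nabla F_T=0$.
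- Let $|T|>q$. The sum defining $F_T$ contains at least $K+1$ independent uniform variables on intervals of length at least $H$. A shift by $\eta$ changes each of their laws by at most $2\eta/H$ in total variation norm. As in the proof of Proposition 2, $|\nabla F_T|\le(2\eta/H)^{K+1}$.

If there is no solution, then $|\nabla\Phi|=O(H^{-K-1})$. Suppose that there is one. All good sets contribute with the same sign, each has coefficient at least $n^{-q-1}\ge4^{-m}$, and $w_j<2H$ for $j\neq0$. Therefore $|\nabla\Phi|=\Omega(4^{-m}H^{-K})$. The implied constants depend only on $s$ and $q$.

So $K+2$ SHAP values with $p=5(K+1)m\le10sqm$ bits decide the instance. Since $\sqrt{p\log n/s}\le5m$, an algorithm as in (b) would need time $2^{2Cm/q+5cm}m^{O(C)}=O(2^{\gamma m})$, a contradiction.

*ReLU and logistic units.* In (a), the linear form stays at distance at least $1/2$ from the thresholds. In (b), it is either zero or has a density bounded by 1. We may therefore replace each step by a ramp or a logistic function of slope $2^{O(p)}$, which changes every $v(S)$ by at most $2^{-p}$. A ramp is a difference of two ReLU units. The precision parameter grows by an absolute constant factor, and we decrease $c$ accordingly. □
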